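# A Conditional Quadratic Barrier to Scalable Collaborative Ranking

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Collaborative ranking links $T$ items to queries with $n$ attribute levels through $K$ latent factors, which leaves $\gamma=(T+n)K$ parameters in place of $Tn$. On separable data, the global minimizer of the ψ-loss needs about $\gamma$ queries. A convex program that ignores the factors needs at most about $Tn\le\gamma^2$. In this article, we show that the exponent two is optimal among polynomial-time methods, provided that a four-variable local generator is pseudorandom up to its spectral threshold. Under this assumption, for every $\delta>0$ and every polynomial-time learner, there are distributions on which $\gamma^{2-\delta}$ queries give a vanishing advantage over a coin toss in ordering the two leading items. These distributions are noiseless and correctly specified. They have $K=O(\log\gamma)$, a number of attributes depending only on $\delta$, integer factors of polynomial size, and a query law that depends on the factors. The proof hides each preference in one step of a binary counter whose digits are masked by independent seeds. The same device gives smaller polynomial gaps under two previously studied assumptions: sparse parity with noise, and a three-variable generator over a nonabelian group.

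**KEYWORDS:** Bipartite ranking; Computational lower bounds; Latent factor models; Pseudorandom generators; Recommender systems; Sample complexity.

## 1. Introduction

An online retailer sees only a few choices from each customer, yet must order a large catalog for every new search. The usual remedy is to pool information through latent factors. The data requirement then grows with the sum of the numbers of items and query attribute levels, whereas separate models for the items require their product.

Dai et al. (2020) develop this idea for bipartite ranking. Their ψ-ranker adds the factors of the query attributes, takes an inner product with an item factor, and minimizes a nonconvex pairwise loss. With $\gamma$ parameters and $N$ queries, the global minimizer has regret of order $(\gamma/N)\log(N/\gamma)$ in the most favorable case. Their algorithm, however, is only guaranteed to reach a coordinate-wise minimizer. This leaves open whether any scalable method retains the statistical benefit of the factors.

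In the literature on low-rank matrices, the answer to such questions is usually positive. Parameter-counting bounds (Srebro, Alon, and Jaakkola 2004) have efficient counterparts under norm, margin, or link conditions (Srebro and Shraibman 2005; Hazan, Kale, and Shalev-Shwartz 2012; Huang and Gu 2026).

The closest negative result is that of Daniely, Linial, and Shalev-Shwartz (2013). Under a hypothesis on random satisfiability, they show that efficient agnostic learning of halfspaces over three-sparse vectors needs nearly $\gamma^{3/2}$ examples. Misspecification is essential there, since the separable case is a linear program. Barak and Moitra (2016) obtain a related barrier for noisy tensor completion. Gaps without noise are known for problems built from cryptographic primitives (Decatur, Goldreich, and Ron 1999; Servedio 2000). Daniely and Vardi (2021) derive hardness of nonlinear classes from local generators, and Wikum et al. (2026) give statistical query lower bounds for learning query encoders. We know of no earlier lower bound showing that a correctly specified, noiseless low-rank matrix model can lose essentially all of its statistical advantage.

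In this article, we prove such a bound under a pseudorandomness assumption. Its leading instance states that products $x_ix_tx_sx_j$ of hidden elements of a nonabelian simple group, with indices drawn from pools of size $v$, look random as long as at most $v^{2-\epsilon}$ of them are shown. We deduce that polynomial-time ranking needs $\gamma^{2-\delta}$ queries in the worst case, for every $\delta>0$. The bound applies to learners with any form of output, and a convex program matches its exponent. The hard models have logarithmic rank and factors of polynomial size, and their queries depend on the factors.

Moreover, smaller gaps follow from assumptions already in the literature. Sparse parity with noise gives a polynomial gap when the rank and the number of attributes are polylogarithmic. The three-variable generator of Barak et al. (2018) gives every exponent below $3/2$. It does so even with one query attribute and uniformly displayed items, if high-dimensional covariates are allowed.

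The main difficulty is the absence of noise. In a separable model, a preference is positively correlated with a score difference, which is a sum of attribute-item terms. Spectral methods can find such correlations unless the competing scores are almost tied. A reduction must therefore manufacture near ties, with the correct winner, without knowing the factors. We do this with a binary counter. The carry into a digit depends only on lower digits, so the digits can be masked one after another without circularity.

The rest of the article is organized as follows. Section 2 introduces the model and the hard distributions. Section 3 gives the efficient upper bound. Section 4 states the lower bounds, and Section 5 discusses their scope. The proofs are in the supplementary materials at the end.

## 2. Method

Write $[m]=\{1,\dots,m\}$. A query is a vector $q=(q_1,\dots,q_G)$ with $q_g\in[n_g]$, and $n=\sum_g n_g$. A *record* consists of a query and a displayed list $(t_k,Z_k,Y_k)_{k=1}^{\ell}$. Here $t_k\in[T]$ is an item, $Z_k\in\mathbb Q^p$ is a covariate vector, and $Y_k\in\{0,1\}$ is a preference. We distinguish the list length $\ell$ from the catalog size $T$, since a search may display only part of the catalog. The training set consists of $N$ independent records with a common law.

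### 2.1. Ranking Loss Functions

A ranking function $f(q,t,z)$ sorts a list by decreasing score. Ties are broken by item index and then by position. Let

$$
\mathrm{Err}(f)=P\big(f\text{ places an entry with }Y=0\text{ above an entry with }Y=1\text{ in a new record}\big).
$$

Dai et al. (2020) consider the sum loss, the pairwise loss, the discounted cumulative error, and the mean average error. All four take values in $[0,1]$ and are minimized by placing the preferred entries first. For the separable laws considered below, their regrets therefore satisfy $\mathrm{Reg}_L(f)\le\mathrm{Err}(f)$.

When $\ell=2$, one inversion increases these losses by $1/4$, $1/4$, $(1-1/\log_23)/2$, and $1/4$, respectively. In that case,

$$
0.18\,\mathrm{Err}(f)\le\mathrm{Reg}_L(f)\le\mathrm{Err}(f)\qquad\text{for all four losses.}\tag{1}
$$

### 2.2. Collaborative Ranking Function

The class $\mathcal F$ of Dai et al. (2020) consists of the functions

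$$
f(q,t,z)=\beta'z+\sum_{g=1}^G b_t'a^g_{q_g},\qquad \beta\in\mathbb R^p,\quad a^g_j,\,b_t\in\mathbb R^K.\tag{2}
$$

It has $\gamma=p+(T+n)K$ parameters. A law is *separable* if some $f^*\in\mathcal F$ almost surely scores every preferred entry at least one unit above every nonpreferred entry of the same record. It is *noiseless* if, in addition, $Y_k$ is a deterministic function of the query, $t_k$, and $Z_k$.

Let $\psi(u)=\min\{1,(1-u)_+\}$, and let $J(f)$ be the squared norm of the parameters. The ψ-ranker minimizes

$$
\frac1{N\ell^2}\sum_{\text{records}}\ \sum_{k,k'}I(Y_k>Y_{k'})\,\psi\big(f(q,t_k,Z_k)-f(q,t_{k'},Z_{k'})\big)+\lambda J(f)\tag{3}
$$

over $\mathcal F$. The following standard bound is our statistical benchmark. Its constant does not depend on the size of the factors.

**Lemma 1 (Unlimited computation).** Let the law be separable by $f^*$, let $N\ge\gamma$, and suppose $0\le\lambda J(f^*)<1/(N\ell^2)$. With probability at least $1-1/N$, every global minimizer $\widehat f$ of (3) satisfies $\mathrm{Err}(\widehat f)\le C\gamma\log(N\ell)/N$, where $C$ is an absolute constant.

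### 2.3. Proposed Construction

Fix a finite alphabet $\Sigma$, a finite group $\Gamma$ of even order, and maps $U,V:\Sigma^2\to\Gamma$. We require $U(\xi,\xi')$ to be uniform on $\Gamma$ when $\xi,\xi'$ are independent and uniform. In the leading example, $\Sigma=\Gamma$ is the alternating group $A_5$, and both maps are multiplication.

Choose $h\in\Gamma$ of order two. Splitting $\Gamma$ into pairs $\{g,hg\}$ gives a map $\chi:\Gamma\to\{0,1\}$ with

$$
\chi(hg)=1-\chi(g).\tag{4}
$$

Let $v$ be a size parameter and $B=\lceil3\log_2v\rceil$. A *seed* is an array $x=(x^l_{r,i})$ over $\Sigma$, indexed by a digit $l\in\{0,\dots,B-1\}$, a pool $r\in[4]$, and $i\in[v]$. The catalog consists of the $T=2v$ items $(1,\tau)$ and $(2,\tau)$, $\tau\in[v]$. Split the digits into $G_0$ blocks, each of size at most $\lceil B/G_0\rceil$. Given $x$, a query is generated in four steps.

*Step 1 (Indices).* Draw $e=(i,t,s,j)$ uniformly from $[v]^4$, and draw an independent fair sign $\sigma$. Call $(1,t)$ and $(2,s)$ the *finalists*. The *intended item* is $(2,s)$ if $\sigma=1$ and $(1,t)$ if $\sigma=-1$.

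*Step 2 (Counter).* Put $X_l=\chi\big(U(x^l_{1,i},x^l_{2,t})\big)$ and $X=\sum_l2^lX_l$. Define the carries

$$
\mu_l=I\big(X_m=(1+\sigma)/2\text{ for all }m<l\big),\tag{5}
$$

so that $\mu_0=1$. Writing $\oplus$ for addition modulo two, binary arithmetic gives

$$
\widetilde X:=\sum_l2^l(X_l\oplus\mu_l)\equiv X+\sigma\pmod{2^B}.\tag{6}
$$

Thus $\widetilde X=X+\sigma$ unless all $B$ digits equal $(1+\sigma)/2$. We call that event an *overflow*.

*Step 3 (Masks).* For each digit, put

$$
c^l=h^{\mu_l}\,U(x^l_{1,i},x^l_{2,t})\,V(x^l_{3,s},x^l_{4,j}).\tag{7}
$$

*Step 4 (Query).* The query has $G=G_0+3$ attributes. The first three are $i$, $t$, and $s$. Each block contributes one further attribute, whose level consists of $j$ and the masks $c^l$ of that block.

There are no covariates. The true scores are

$$
\begin{aligned}
f_x\big(q,(1,\tau)\big)&=\sum_l2^l\chi\big(U(x^l_{1,i},x^l_{2,\tau})\big)-2^B(\tau-t)^2,\\
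f_x\big(q,(2,\tau)\big)&=\sum_l2^l\chi\big(c^l\,V(x^l_{3,\tau},x^l_{4,j})^{-1}\big)-2^B(\tau-s)^2.
\end{aligned}\tag{8}
$$

**Lemma 2 (Exact representation).**

(a) For every seed, $f_x$ has the form (2), with $K=2(B|\Sigma|+3)$ and integer factors of absolute value at most $4v^5$.

(b) For every generated query, one finalist scores at least one unit above all other items. It is the intended item unless there is an overflow.

(c) If the seed is uniformly random, each query overflows with probability $2^{-B}$.

An item receives $Y=1$ exactly when it maximizes $f_x(q,\cdot)$ over the catalog. We consider two ways of displaying items.

- **Design I.** The whole catalog is displayed, so $\mathrm{Err}$ is the probability of not ranking the booked item first. This is a noise-free form of the booking mechanism in the simulations of Dai et al. (2020).
- **Design II.** Two items are drawn independently and uniformly from the finalists. The entries are then conditionally independent and identically distributed given the query, as their theory assumes.

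By Lemma 2, both designs are noiseless for every seed. Ordering the finalists by a coin toss, ahead of all other items, gives $\mathrm{Err}=1/2$ in Design I and $\mathrm{Err}=1/4$ in Design II.

## 3. Scalable Computation

A learner is *efficient* if it is a possibly randomized algorithm that runs in time polynomial in $\gamma$ and the length of its input, and its output can be evaluated in such time. The output need not belong to $\mathcal F$.

One efficient learner simply discards the factor structure. Let $\phi(q,t,z)\in\mathbb Q^{p+Tn}$ consist of $z$, followed by the indicator vector of the $G$ triples $(t,g,q_g)$. Every function (2) is linear in $\phi$. Let $\widehat f_{\rm lin}=\widehat w'\phi$, where $\widehat w$ solves

$$
\min_w\|w\|^2\quad\text{subject to}\quad w'\big(\phi(q,t_k,Z_k)-\phi(q,t_{k'},Z_{k'})\big)\ge1\tag{9}
$$

for all training pairs with $Y_k>Y_{k'}$. This convex quadratic program is solvable in polynomial time (Kozlov, Tarasov, and Khachiyan 1980).

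**Lemma 3 (Efficient computation).** For every separable law,

$$
E\,\mathrm{Err}(\widehat f_{\rm lin})\le\frac{p+Tn}{N+1}\le\frac{\gamma^2}{N+1}.
$$

Lemmas 1 and 3 leave a range from $\gamma$ to $\gamma^2$ for the number of records needed by an efficient learner.

## 4. Theory

Let $\mathbf e$ be a random array of $M$ index tuples, and let $C\in\Gamma^M$ be an array of outputs. We call $(\mathbf e,C)$ *pseudorandom* if the following holds. For every family of circuits of size polynomial in $v$, the acceptance probability changes by $o(1/\log^2v)$ when $C$ is replaced by an independent uniform array. We use the following assumptions separately.

**Assumption A (Local generator with exponent $\alpha$).** There are $\Sigma,\Gamma,U,V$ as in Section 2.3 with the following property. Draw $x_{r,i}\in\Sigma$ independently and uniformly, and draw $\lfloor v^\alpha\rfloor$ independent uniform tuples $(i,t,s,j)\in[v]^4$. The tuples and their outputs $U(x_{1,i},x_{2,t})V(x_{3,s},x_{4,j})$ are pseudorandom.

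**Assumption B (Sparse noisy parity with exponent $\kappa$).** Draw independent fair bits $x_{r,i}$ and $\lfloor v^{1+\kappa}\rfloor$ independent uniform triples $(i,t,s)\in[v]^3$. The triples and their outputs $x_{1,i}\oplus x_{2,t}\oplus x_{3,s}$, each flipped independently with probability $v^{-\kappa}$, are pseudorandom.

Assumption A concerns a generator of the type introduced by Goldreich (2000), over a larger alphabet. Barak et al. (2018) propose products of three hidden elements of a nonabelian simple group as a generator with $v^{3/2-\epsilon}$ outputs. Keeping the outputs whose indices lie in three prescribed pools turns their conjecture into Assumption A for every $\alpha<3/2$, with $V(\xi,\xi')=\xi'$.

For products of four elements, any three factors are independent of the output. The spectral threshold for such constraints is of order $v^2$. For Boolean predicates, it is matched by lower bounds for statistical and sum-of-squares algorithms (Feldman, Perkins, and Vempala 2018; Kothari et al. 2017). We therefore conjecture that Assumption A holds for every $\alpha<2$. This is the direct analog of the three-factor conjecture, but we do not derive it from that conjecture.

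Assumption B is the decision form of sparse parity with noise (Alekhnovich 2003). For $\kappa=1/5$, it has the noise rate used by Applebaum, Barak, and Wigderson (2010), and fewer equations.

**Theorem 1.** Suppose Assumption A holds with exponent $\alpha\in(1,2)$, and let $1<\alpha'<\alpha$. There is a constant $G_0$ for which the models of Section 2.3 have the following property. For either design and every efficient learner using $N\le\gamma^{\alpha'}$ records, there are seeds $x=x(v)$ such that, as $v\to\infty$,

$$
E\,\mathrm{Err}(\widehat f)\ge
\begin{cases}
1/2-o(1)&\text{in Design I},\\
1/4-o(1)&\text{in Design II}.
\end{cases}\tag{10}
$$

These laws are noiseless, with $p=0$, constant $G$, $K=O(\log\gamma)$, and integer factors bounded by $\gamma^5$.

The bounds in (10) are the errors of a coin toss. By (1), all four expected regrets in Design II are at least $0.045-o(1)$. Together with Lemmas 1 and 3, the theorem determines the sample exponent of efficient ranking.

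**Corollary 1.** Suppose Assumption A holds for every $\alpha\in(1,2)$. Consider all separable laws with $p=0$ and $\ell\le T$, and let $N=\lfloor\gamma^a\rfloor$ with $a>1$. The worst-case expected error of the ψ-ranker, tuned as in Lemma 1, tends to zero as $\gamma\to\infty$. An efficient learner with this property exists if $a>2$, and none exists if $a<2$.

Since $Tn\le\gamma^2$, under this assumption no efficient method improves the worst-case data requirement of (9) by a fixed power of $\gamma$. The next result obtains a smaller gap from parity with noise. The noise in the assumption does not reach the preferences.

**Theorem 2.** Suppose Assumption B holds with exponent $\kappa\in(0,1/2)$, and let $1<\alpha'<1+\kappa$. For either design and every efficient learner using $N\le\gamma^{\alpha'}$ records, (10) holds along a sequence of noiseless laws with $\gamma\to\infty$. These laws have $p=0$, both $K$ and $G$ of order $\log^2\gamma$, and integer factors bounded by $\gamma^5$.

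Covariates can take the place of the additional attributes. The displayed items can then be uniform, as in the next result, which applies to the generator of Barak et al. (2018).

**Theorem 3.** Suppose Assumption A holds with exponent $\alpha\in(1,2)$ for a map $V$ that ignores its first argument, and let $1<\alpha'<\alpha$. Every efficient learner using $N\le\gamma^{\alpha'}$ records has $E\,\mathrm{Err}(\widehat f)\ge1/4-o(1)$ along a sequence of noiseless laws with $\gamma\to\infty$ and the following features:

- $G=1$, $K=O(\log\gamma)$, and $p$ is of order $\gamma$;
- the covariates are binary, and the parameters are integers of polynomial size;
- the query is uniform, and the $\ell=2$ entries are conditionally independent and identically distributed, with uniform items.

Finally, part of Theorem 1 has an unconditional counterpart. Consider $N+1$ queries generated from one uniformly random seed. Write $(e_k,\sigma_k,c_k)$, $k=0,\dots,N$, for their indices, signs, and mask vectors, where $k=0$ is the new query.

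**Theorem 4.** Let $\Sigma=\Gamma$, and let $U$ and $V$ be multiplication. Suppose $N+1\le v^\alpha$ with $1<\alpha<2$, and put $D=\lfloor v^{1-\alpha/2}\rfloor$. With probability $1-o(1)$ over $\mathbf e=(e_k)$, any $D$ of the pairs $(\sigma_k,c_k)$ are independent and uniform on $\{-1,1\}\times\Gamma^B$, conditionally on $\mathbf e$.

By Lemma 2, the signs specify all the bookings, except with probability at most $1/v$. On the event in Theorem 4, $\sigma_0$ is uncorrelated with any sum of terms that each use $\mathbf e$, $c_0$, and fewer than $D$ training pairs. This is a low-degree lower bound in the spirit of Schramm and Wein (2022), at polynomial degree. It cannot replace Assumption A, because it also holds for abelian groups, where linear algebra breaks the generator.

## 5. Discussion

Under Assumption A for all $\alpha<2$, collaborative ranking has worst-case sample exponent two in polynomial time, although any exponent above one suffices with unlimited computation. The gap occurs with a correct model and deterministic preferences. It therefore cannot be removed by another surrogate loss, initialization, or prediction class.

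The results are worst-case statements. The hard queries or covariates depend on the factors, and the decisive score gap is polynomially small relative to the range of the scores. This is why norm-based guarantees do not contradict them. Nor do the results conflict with the theorem of Dai et al. (2020), which concerns a global minimizer, or with their experiments.

Two questions remain open. Our reduction uses a new item factor for each digit, so it does not cover a fixed rank $K$. We also do not know whether the full exponent two follows from parity with noise alone.

## Supplementary Materials

### Proof of Lemma 1

At $f^*$, the objective (3) equals $\lambda J(f^*)<1/(N\ell^2)$. A training pair with $Y_k>Y_{k'}$ and a nonpositive score difference contributes $1/(N\ell^2)$. Hence $\widehat f$ has no such pair.

For $f\in\mathcal F$, let $A_f$ be the set of records containing such a pair, so that $\mathrm{Err}(f)\le P(A_f)$. Membership of a record in $A_f$ is determined by the signs of $\ell^2$ polynomials of degree at most two in the $\gamma$ parameters. Any $m\ge\gamma$ such polynomials have at most $(16\mathrm em/\gamma)^\gamma$ sign vectors in $\{-1,0,1\}^m$ (Warren's bound; see Goldberg and Jerrum 1995). The sets $A_f$ therefore cut out at most $\Pi=(32\mathrm eN\ell^2/\gamma)^\gamma$ subsets of any $2N$ records.

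By the double-sample inequality (Blumer et al. 1989), when $\epsilon N\ge8$, the probability that some $A_f$ with $P(A_f)>\epsilon$ contains no training record is at most $2\Pi\,2^{-\epsilon N/2}$. Taking $\epsilon=C\gamma\log(N\ell)/N$ completes the proof. ∎

### Proof of Lemma 2

(a) Give each of the two item classes its own $B|\Sigma|+3$ coordinates. An item's factor is zero on the coordinates of the other class. On its own coordinates, the factor of $(1,\tau)$ consists of the indicators $I(x^l_{2,\tau}=\xi)$, indexed by $(l,\xi)$, followed by $(1,\tau,\tau^2)$. The factor of $(2,\tau)$ is defined in the same way from $x^l_{3,\tau}$.

The attribute factors are zero except as follows.

- Level $i$ of the first attribute has entry $2^l\chi(U(x^l_{1,i},\xi))$ at coordinate $(l,\xi)$ of class 1.
- Level $t$ of the second attribute has entries $-2^B(t^2,-2t,1)$ at the last three coordinates of class 1.
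- Level $s$ of the third attribute has entries $-2^B(s^2,-2s,1)$ at the last three coordinates of class 2.
- A level of a block attribute has entry $2^l\chi(c^lV(\xi,x^l_{4,j})^{-1})$ at coordinate $(l,\xi)$ of class 2, for each $l$ in the block.

Substitution in (2) gives (8). The bound on the entries follows from $2^B\le2v^3$.

(b) Both digit sums in (8) lie in $[0,2^B-1]$, so every item other than the finalists scores at most $-1$. The score of $(1,t)$ is $X$. By (4) and (7),

$$
\chi\big(c^lV(x^l_{3,s},x^l_{4,j})^{-1}\big)=\chi\big(h^{\mu_l}U(x^l_{1,i},x^l_{2,t})\big)=X_l\oplus\mu_l,
$$

so the score of $(2,s)$ is $\widetilde X$. By (6), these two scores are distinct nonnegative integers. Their difference is $\sigma$ when there is no overflow.

(c) Given $(e,\sigma)$, the digits $X_l$ are independent fair bits. ∎

### Proof of Lemma 3

Solve (9) on $N+1$ records. The program is feasible by separability, and its solution $w$ is unique. By the optimality conditions, $w$ is a nonnegative combination of active constraint vectors. By Carathéodory's theorem for cones, at most $p+Tn$ of them are needed.

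Deleting a record that contains none of these constraints preserves the optimality conditions. The solution is then unchanged, and it ranks the deleted record correctly. So at most $p+Tn$ of the $N+1$ leave-one-out predictions fail, and exchangeability gives the claim. ∎

### A Masking Lemma

Suppose $(\mathbf e,C)$ is pseudorandom, where $C=C(\mathbf e,S)\in\Gamma^M$ is computed in polynomial time from an efficiently samplable state $S$ that is independent of $\mathbf e$. The state consists of the hidden variables and any noise. The next lemma is the usual hybrid argument for acyclic dependence on keys (compare Abadi and Rogaway 2002).

**Lemma 4.** Let $S^1,\dots,S^m$ be independent states, where $m=O(\log^2v)$, and let $\boldsymbol\sigma$ consist of $M$ independent fair signs. For each $a\in[m]$, let $H^a\in\Gamma^M$ be a polynomial-time function of $(\mathbf e,\boldsymbol\sigma,S^1,\dots,S^{a-1})$. With products taken entrywise, call

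$$
\big(\mathbf e,\ \boldsymbol\sigma,\ H^1C(\mathbf e,S^1),\ \dots,\ H^mC(\mathbf e,S^m)\big)
$$

the *real* array. In the *ideal* array, the last $m$ components are replaced by independent uniform elements of $\Gamma^M$. Every polynomial-size test accepts the two arrays with probabilities that differ by $o(1)$.

*Proof.* Let $W_a$ have its first $a$ masks real and the others uniform. Thus $W_0$ is ideal and $W_m$ is real.

Given a challenge $(\mathbf e,C)$, draw $\boldsymbol\sigma$ and $S^1,\dots,S^{a-1}$. Compute the first $a-1$ masks and $H^a$. Use $H^aC$ as the $a$th mask, and draw the remaining masks uniformly.

If $C$ is a genuine output, the result has the law of $W_a$. If $C$ is uniform, then $H^aC$ is uniform and independent of everything else, and the result has the law of $W_{a-1}$. For each $v$, choose the $a$ with the largest difference in acceptance probability. That difference is $o(1/\log^2v)$, so the total is $o(1)$. ∎

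### Proof of Theorem 1

*Size of the model.* Choose $\eta>0$ with $(1+\eta)\alpha'<\alpha$, and put $G_0=\lceil4\log_2|\Gamma|/\eta\rceil$. A block attribute has at most

$$
v|\Gamma|^{\lceil B/G_0\rceil}\le|\Gamma|^2v^{1+3\eta/4}
$$

levels. Hence $4v\le\gamma=O(v^{1+3\eta/4}\log v)$, and $N+1\le v^\alpha$ for large $v$. The stated properties of the model follow from Lemma 2.

*The array.* Draw a uniform seed $x$, and generate $(e_k,\sigma_k,c_k)$ for $k=0,\dots,N$. Regard the seed entries of digit $l$ as one state. By (5), the multiplier $h^{\mu_l}$ in (7) depends only on the indices, the signs, and the states of lower digits. So this is a real array in the sense of Lemma 4.

*The test.* Given an array, form the queries $q_k$ from $(e_k,c_k)$ as in Step 4. For $k\ge1$, draw a list according to the chosen design, and give $Y=1$ exactly to the intended item. These operations do not use the seed. Run the learner on the resulting $N$ records. Accept if its output places the intended item of $q_0$ above the other finalist. This test has polynomial size.

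*Ideal array.* The sign $\sigma_0$ is independent of $q_0$ and of all training records. The test accepts with probability exactly $1/2$.

*Real array.* The probability of any overflow is at most $(N+1)2^{-B}\le1/v$. When there is none, Lemma 2(b) shows that every intended item is the true booking. Let $\pi(x)$ be the probability that the learner, trained on true records from seed $x$, orders the finalists of a new query correctly. The acceptance probability is then within $1/v$ of $E_x\pi(x)$.

Lemma 4 now gives $E_x\pi(x)\le1/2+o(1)$. So for each $v$, some seed satisfies $\pi(x)\le1/2+o(1)$. In Design I, misordering the finalists is always an error. In Design II, it is an error exactly when both finalists are displayed, which has conditional probability $1/2$. This proves (10). ∎

### Proof of Corollary 1

The claim about the ψ-ranker follows from Lemma 1, since $\ell\le\gamma$. Lemma 3 covers $a>2$. For $a<2$, apply Theorem 1 with $\alpha'=a<\alpha<2$. ∎

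### Proof of Theorem 2

We give every digit several independent copies of the parity generator. The true factors will select a copy that has no noise on the relevant equations.

*The instance.* Put $M=\lfloor v^{1+\kappa}\rfloor$ and $L=\lceil40\ln v\rceil$, and keep $B$ as before. Draw uniform triples $(i_k,t_k,s_k)$ and fair signs $\sigma_k$ for $k\in[M]$. For each digit $l$ and copy $r\in[L]$, draw independent hidden bits $x^{l,r}$ and noise bits $\nu^{l,r}_k$ as in Assumption B.

Let $r(l,i)$ be the least $r$ such that $\nu^{l,r}_k=0$ for every $k$ with $i_k=i$. Put $r(l,i)=1$ if there is no such copy. Define

$$
X_{l,k}=x^{\,l,r(l,i_k)}_{2,t_k}.
$$

Obtain the carries $\mu_{l,k}$ from these digits and $\sigma_k$ by (5). For every $l$ and $r$, put

$$
c^{l,r}_k=x^{l,r}_{1,i_k}\oplus x^{l,r}_{2,t_k}\oplus x^{l,r}_{3,s_k}\oplus\nu^{l,r}_k\oplus\mu_{l,k}.\tag{11}
$$

The query $q_k$ has attributes $i_k,t_k,s_k$, and one attribute $(i_k,c^{l,r}_k)$ for each $(l,r)$. The scores are

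$$
\begin{aligned}
f\big(q,(1,\tau)\big)&=\sum_l2^lx^{\,l,r(l,i)}_{2,\tau}-2^B(\tau-t)^2,\\
f\big(q,(2,\tau)\big)&=\sum_{l,r}2^lI\big(r=r(l,i)\big)\big(c^{l,r}\oplus x^{l,r}_{1,i}\oplus x^{l,r}_{3,\tau}\big)-2^B(\tau-s)^2.
\end{aligned}
$$

Give an item the indicators of the two values of each of its $BL$ hidden bits, followed by $(1,\tau,\tau^2)$, on coordinates reserved for its class. Each summand above depends on one attribute level and is linear in this vector. Hence $f\in\mathcal F$, with

$$
G=BL+3,\qquad K=2(2BL+3),\qquad \gamma=O(v\log^4v).
$$

Its factors are integers bounded by $4v^5\le\gamma^5$.

*Good instances.* Call the instance good if every $(l,i)$ has a noise-free copy and none of the $M$ queries overflows.

By Chernoff's inequality, with probability $1-o(1)$ each $i$ occurs in at most $2v^\kappa$ triples. In that case, for large $v$, a given copy is noise-free at $i$ with probability at least $(1-v^{-\kappa})^{2v^\kappa}\ge1/16$. The probability that some $(l,i)$ has no such copy is at most $Bv(15/16)^L=o(1)$.

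The selected copies do not depend on the hidden bits, so the digits of each query are independent and fair. The probability of any overflow is thus at most $M2^{-B}=o(1)$. Hence the instance is good with probability $1-o(1)$.

On a good instance, (11) shows that the finalists of $q_k$ score $X$ and $X+\sigma_k$, where $X=\sum_l2^lX_{l,k}$. All other items score at most $-1$. Let the query be uniform on $q_1,\dots,q_M$, with its intended item preferred. This law is noiseless under either design.

*The test.* Order the $BL$ states by digit and then by copy. The carry $\mu_{l,k}$ uses only the hidden bits and noise of lower digits, so Lemma 4 applies to (11).

Given an array, draw $N+1$ independent uniform indices from $[M]$. Form training records from the first $N$, and accept if the learner orders the finalists of the last as intended. Since $N=o(M)$, the last index is new with probability $1-o(1)$. For the ideal array, its sign is then independent of all the learner sees, so the acceptance probability is at most $1/2+o(1)$.

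By Lemma 4, the same bound holds for the real array. It also holds conditionally on a good instance, and hence for some good instance. The bounds (10) follow as in the proof of Theorem 1. ∎

### Proof of Theorem 3

Write $V(\xi')$ for $V(\xi,\xi')$. Take $n=T=v$ and $p=Bv|\Gamma|$. The query is a uniform $i\in[v]$. For each of the two entries, independently draw $t,j\in[v]$ uniformly and a fair sign $\sigma$. Compute $X$, the carries, and the masks by Steps 2 and 3.

The entry displays item $t$. Its covariate vector is the indicator of the $B$ coordinates $(l,j,c^l)$. Put

$$
\beta_{(l,j,c)}=2^l\chi\big(cV(x^l_{4,j})^{-1}\big),\qquad
f_x(i,t,z)=\beta'z-\sum_l2^l\chi\big(U(x^l_{1,i},x^l_{2,t})\big).
$$

As in Lemma 2, this has the form (2), with $G=1$ and $K=B|\Sigma|$. Both $p$ and $\gamma$ are of order $v\log v$. The score of an entry is the integer $\widetilde X-X$. Setting $Y=I(f_x>0)$ gives a noiseless law, in which $Y=I(\sigma=1)$ unless there is an overflow.

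For a uniform seed, generate a real array of $M=\lfloor v^\alpha\rfloor$ entries, each with its own independent index $i$. With probability $1-o(1)$, none overflows. The test draws $N+1$ independent uniform queries. It gives each query the next two unused entries whose index $i$ equals that query, and labels them by $I(\sigma=1)$.

By Chernoff's inequality, with probability $1-o(1)$ every $i$ has at least $v^{\alpha-1}/2$ entries available and needs only $O(N/v+\log v)=o(v^{\alpha-1})$. The allocation depends only on the indices $i$. So the records have the law of true records, up to total variation $o(1)$.

Train on the first $N$ records, and accept if the learner misranks the last. For the ideal array, the two labels of that record are independent fair bits, independent of its features and of the training set. The acceptance probability is therefore $1/4-o(1)$. Lemma 4 transfers this to the real array, and averaging over seeds completes the proof. ∎

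### Proof of Theorem 4

Put $M=N+1$. Say that a set of queries has a *private index* if, in one of the four coordinates of $e$, some value occurs in exactly one of its members.

A set of $m\ge2$ queries without a private index takes at most $m/2$ distinct values in each coordinate. For $m\le v$ and one fixed coordinate, this has probability at most

$$
\binom v{\lfloor m/2\rfloor}\Big(\frac m{2v}\Big)^m\le\Big(\frac{\mathrm em}{2v}\Big)^{m/2}.
$$

The four coordinates are independent. Hence the probability that some nonempty set of at most $D$ queries has no private index is at most

$$
\sum_{m=2}^D\Big(\frac{\mathrm eM}m\Big)^m\Big(\frac{\mathrm em}{2v}\Big)^{2m}
\le\sum_{m\ge2}\Big(\frac{\mathrm e^3MD}{4v^2}\Big)^m=o(1),
$$

because $MD/v^2\le v^{\alpha/2-1}$.

Fix $\mathbf e$ outside this exceptional event, and take a set of at most $D$ queries. Let query $k$ own a private index $u$ in pool $r$. Condition on all the signs, and on all seed entries except the column $(x^l_{r,u})_{l<B}$. This fixes the masks of the other queries in the set.

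The map from this column to $c_k$ is a bijection of $\Gamma^B$. Indeed, the entries below digit $l$ determine $\mu_l$. Once $\mu_l$ is fixed, the product (7) is a bijective function of $x^l_{r,u}$. The column can thus be recovered from $c_k$ one digit at a time.

It follows that $c_k$ is uniform and independent of the signs and of the other masks in the set. Removing query $k$ and repeating the argument proves the theorem. ∎
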